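# Sharp iteration bounds for the Modified Basic Procedure in Chubanov's method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roos sharpened the cut test in Chubanov's method for $Ax=0$, $x>0$, and so lowered the iteration bound of the Basic Procedure from $4n^3$ to $0.8n^3$. We determine how much a cut test can achieve. Under the least-index rule, and also under the worst admissible choice of index sets, one call takes $(\frac{16}{27}+o(1))n^3$ iterations in the worst case with Roos's test, and $(4+o(1))n^3$ with the norm test that he replaced. Under these rules no test for cuts $x_k\le\frac12$, however expensive, gives a constant below $\frac{16}{27}$. We also construct feasible problems on which the projected vector, from the standard start, has exactly one non-positive entry in $\Omega(n^3)$ consecutive iterations, provided that index sets are chosen among such entries. From another starting vector, the same problems require $\Omega(n^3)$ iterations for every cut test and every admissible choice of index sets.

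**Keywords:** linear homogeneous systems; Chubanov's method; von Neumann's algorithm; lower bound

## 1. Introduction

Let $A$ be an integer matrix with $n$ columns and full row rank. The homogeneous feasibility problem asks for a solution of

$$Ax=0,\qquad x>0, \tag{1}$$

or, equivalently, of

$$Ax=0,\qquad x\in(0,1]^n. \tag{2}$$

Chubanov's polynomial algorithm [1] repeatedly calls a Basic Procedure. A call either settles (1) or returns a cut, that is, an inequality $x_k\le\frac12$ satisfied by all solutions of (2). After a cut, column $k$ of $A$ is halved.

The Modified Basic Procedure (MBP) of Roos [8] makes two changes. A sharper cut test reduces the iteration bound from $4n^3$ to $\frac45n^3$. In addition, the search direction is formed from a set $K$ of indices, and the guaranteed progress per iteration is proportional to $|K|$. Roos observes that $K$ might be a singleton in every iteration, expects this to be rare, and asks whether its average size is a fixed fraction of $n$ [8, Section 8].

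We establish the limits of both changes. All results concern one call of the MBP in exact arithmetic.

1. Under the least-index rule, and also under the worst admissible choice of $K$, the worst-case number of iterations is $(\frac{16}{27}+o(1))n^3$ for Roos's test. It is $(4+o(1))n^3$ for Chubanov's test in the form stated in [8]. The true gain is therefore $\frac{27}{4}$.
2. The lower bound $(\frac{16}{27}-o(1))n^3$ holds on feasible problems that have no valid cut at all. Under these rules Roos's test is thus asymptotically optimal, leading constant included. Even a test that maximizes every $x_k$ exactly does no better.
3. For infinitely many $n$ there is a feasible problem without valid cuts with the following property. From the standard start, every rule that takes $K$ among the non-positive entries of the projected vector needs $\Omega(n^3)$ iterations, and the average size of $K$ is $O(1)$. From a suitable other start, the singleton is the only admissible set for $\Omega(n^3)$ iterations.

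The MBP is a variant of von Neumann's algorithm [3], and its analysis parallels Novikoff's bound for the perceptron [6]. The familiar tight example for these bounds consists of orthonormal vectors and uses as many vectors as iterations. Here only the $n$ columns of a projection matrix are available for about $n^3$ iterations, and no cut may interrupt the run.

Later work has concentrated on upper bounds. Peña and Soheili [7] obtain $O(n^{3/2})$ more expensive iterations by smoothing, and Zhang and Roos [9] use the Mirror-Prox method. Gutman [4] limits the support of the iterates, Dadush, Végh and Zambelli [2] rescale differently, and Kanoh and Yoshise [5] extend Roos's test to symmetric cones. We know of no published lower bound that determines the constants above. Our bounds do not apply to procedures with other updates.

Section 2 describes the MBP and Section 3 gives the upper bounds. Section 4 proves results 1 and 2, and Section 5 proves result 3. Section 6 lists what remains open.

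## 2. Preliminaries

Let $P$ be the orthogonal projection onto the null space $\mathcal N_A$ of $A$. We write $\mathbf 1$ for an all-one vector, $e_k$ for a unit vector and $u^+$ for the positive part of $u$. The MBP maintains $y>0$ with $\mathbf 1^Ty=1$. We put

$$z=Py,\qquad v=y-z,\qquad t=1/\|z\|^2.$$

A non-empty index set $K$ is *admissible* if $\sum_{k\in K}z_k\le0$. Let $e_K=|K|^{-1}\sum_{k\in K}e_k$ and $p_K=Pe_K$. The MBP repeats the following instructions.

1. Stop if the cut test succeeds, if $z>0$, or if $z=0$.
2. Choose an admissible $K$. Stop if $p_K>0$ or $p_K=0$.
3. Replace $y$ by
$$y'=\alpha y+(1-\alpha)e_K,\qquad \alpha=\frac{p_K^T(p_K-z)}{\|z-p_K\|^2}. \tag{3}$$

We call an execution of (3) a *step*, and use primes for values after a step. The numbers of steps and iterations differ by at most one. The Main Algorithm makes its first call with the *standard start* $y=\mathbf 1/n$. The *least-index rule* takes $K=\{k\}$, where $k$ is the first index with $z_k\le0$.

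Fix $\sigma>1$; the algorithm in [8] has $\sigma=2$. A *cut test* is any rule that succeeds only when, for some $k$, all solutions of (2) satisfy $x_k\le1/\sigma$. It may use $A$, the history of the run and unlimited computation. Three tests, in order of increasing strength [8, Section 3], are

$$\sigma\sqrt n\,\|z\|\le\max(y), \tag{4}$$

$$\sigma\,\mathbf 1^Tz^+\le\max(y), \tag{5}$$

$$\sigma\,\mathbf 1^T\left[\frac{v}{-v_k}\right]^+\le1\quad\text{for some } k \text{ with } v_k\ne0. \tag{6}$$

The *norm test* (4) is the form of Chubanov's test stated in [5,8]. The *sum test* (5) appears in [7], and (6) is *Roos's test*.

We call $A$ *cut-free* if for every $k$ some $x\in\mathcal N_A\cap[0,1]^n$ has $x_k>1/\sigma$. The average of these vectors solves (2). By mixing each of them with a little of this average, we see that no cut is valid. Hence no cut test ever succeeds on a cut-free matrix.

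**Lemma 2.1** (Roos [8, (15) and Lemma 4.1]). *In every step $0<\alpha<1$, the vector $z'$ is the shortest vector on the line through $z$ and $p_K$, and $t'\ge t+|K|$.*

For singleton steps it is convenient to drop the normalization. We represent $y$ by a positive multiple $Y$ and define

$$s=\mathbf 1^TY,\qquad Z=PY,\qquad \theta=\|Z\|^2/s.$$

Then

$$s=\theta t,\qquad \|Z\|=\theta\sqrt t=s/\sqrt t. \tag{7}$$

A step with $K=\{k\}$ becomes $Y'=Y+\beta e_k$, with $\beta=s(1-\alpha)/\alpha>0$. We call it a step *at* $k$, with *length* $\beta$ and *violation* $\zeta=-Z_k\ge0$.

**Lemma 2.2.** *A step at $k$ satisfies*

$$Z'_k=\theta',\qquad \beta P_{kk}=\theta'+\zeta,\qquad \theta'=\theta-\frac{\beta\zeta}{s}. \tag{8}$$

*Proof.* By Lemma 2.1, $z'^TPe_k=z'^Tz=\|z'\|^2$. This gives $Z'_k=\theta'$ and $Z'^TZ=s\theta'$. Substituting $Z'=Z+\beta Pe_k$ in these two equations yields the remaining identities. ■

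The standard start is represented by $Y=\mathbf 1$. Along a run of singleton steps from it, $Y\ge\mathbf 1$, and $\theta\le1$ never increases.

**Lemma 2.3.** *Consider such a run. If $x\in\mathcal N_A$ satisfies $\mathbf 1^Tx\ge n$, and $x_k\ge1$ for every index $k$ used so far, then $Z\neq0$ and $t\le\|x\|^2$.*

*Proof.* We have $\|x\|\|Z\|\ge x^TZ=x^T\mathbf 1+x^T(Y-\mathbf 1)\ge n+(s-n)=s$. ■

## 3. Upper bounds

The third bound below is essentially Lemma 4.2 of [8], whose computation already contains the coefficient $\frac4{27}$. Since [5] reports a flaw in the printed proof, we include a short version of the argument.

**Lemma 3.1.** *If the norm test, the sum test or Roos's test fails at $y$, then $t$ is at most, respectively,*

$$\sigma^2n^3,\qquad \tfrac{64}{243}\sigma^2n^3+\sigma n^2,\qquad \tfrac4{27}\sigma^2n^3+n. \tag{9}$$

*Proof.* The first bound follows from $\max(y)\ge1/n$.

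For the second, put $\varrho=1/\max(y)\le n$ and $w=\varrho y\in(0,1]^n$. Let $\chi$ be the indicator vector of the positive entries of $z$, and let $u=\chi-w/2$. For both values of $\chi_i$ we have $u_i^2\le1-\frac34w_i$. Hence

$$\varrho^2\|u\|^2\le\varrho^2\left(n-\tfrac34\varrho\right)\le B:=\tfrac{64}{243}n^3.$$

Failure of (5), together with $y^Tz=\|z\|^2$, gives

$$1/\sigma<\varrho\chi^Tz=\varrho u^Tz+\tfrac12\varrho^2\|z\|^2.$$

Multiplying by $\sigma t$ we obtain $t<\sigma\sqrt{Bt}+\frac12\sigma n^2\le\frac12(t+\sigma^2B+\sigma n^2)$, as required.

For the third, let $R=\{i:v_i\ge0\}$ and let $S$ be its complement. The set $R$ is non-empty because $y^Tv=\|v\|^2\ge0$. Failure of (6) implies $v_k\le\sigma\sum_{i\in S}|v_i|$ for every $k\in R$. Let $u$ equal $1$ on $R$ and $\sigma|R|$ on $S$. Then $u\ge\mathbf 1$ and $u^Tv\le0$, so $1\le u^Ty\le u^Tz\le\|u\|\|z\|$. Therefore

$$t\le|R|+\sigma^2|R|^2(n-|R|)\le n+\tfrac4{27}\sigma^2n^3.\qquad ■$$

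**Corollary 3.2.** *For every start and every admissible choice of the sets $K$, the number of steps is at most the corresponding bound in* (9).

*Proof.* Initially $t\ge1$. By Lemma 2.1 we have $t\ge i$ just before step $i$, and the test fails at that moment. ■

## 4. Matching lower bounds

By (7) and (8), a step with $\zeta=0$ leaves $\theta$ unchanged and raises $t$ by exactly $1/P_{kk}$. To match Corollary 3.2 we need a long run in which most steps have $P_{kk}$ close to $1$ and $\zeta/\theta$ close to $0$.

Throughout this section $n$ is sufficiently large, and implied constants may depend on $\sigma$. Put

$$M=\lfloor n^{1/12}\rfloor,\qquad \delta=M^{-3},\qquad m=2M^4+1,\qquad \eta_j=M-(j-1)\delta\quad(1\le j\le m).$$

The numbers $\eta_j$ decrease from $M$ to $-M$, one of them is zero, and $\mathbf 1^T\eta=0$. A positive square $q$ and a positive rational $\varepsilon$ will be chosen later, subject to

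$$r:=n-m-q-1\ge n/2,\qquad \varepsilon=\Theta(n^{-1/2}),\qquad \varepsilon\sqrt q\le c \tag{10}$$

for a constant $c<1$. In particular $\varepsilon mM\to0$. We write

$$T=r^2/\varepsilon^2=\Theta(n^3).$$

The indices are ordered as follows: one index $g_1$, a set $R$ of $r$ indices, indices $g_2,\dots,g_m$, a set $S$ of $q$ indices, and the index $n$. Let $G=\{g_1,\dots,g_m\}$. The system $Ax=0$ is

$$\sum_{k\in R}x_k+x_{g_j}-\varepsilon\Big(\frac1{\sqrt q}\sum_{i\in S}x_i+\eta_jx_n\Big)=0,\qquad 1\le j\le m. \tag{11}$$

Clearing denominators does not change $P$, so we work with this rational matrix.

The idea is that steps in $R$ go on until $Z$ is positive on $R$. A step in $G$ then lowers all these entries slightly, and the steps in $R$ resume with small violations. The fine spacing of the $\eta_j$ keeps each such disturbance small.

We have $AA^T=I+(r+\varepsilon^2)\mathbf 1\mathbf 1^T+\varepsilon^2\eta\eta^T$. Put $D=1+m(r+\varepsilon^2)$ and $\kappa=m/D$, so that $1/(r+1)\le\kappa\le1/r$. Since $\mathbf 1^T\eta=0$,

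$$(AA^T)^{-1}=I-\frac{r+\varepsilon^2}{D}\mathbf 1\mathbf 1^T-\frac{\varepsilon^2\eta\eta^T}{1+\varepsilon^2\|\eta\|^2}.$$

For distinct $k,l\in R$ and all $i,j$ it follows that

$$P_{kk}=1-\kappa,\quad P_{kl}=-\kappa,\quad P_{kg_j}=-\frac1D,\quad P_{g_ig_j}=\frac{r+\varepsilon^2}{D}+\frac{\varepsilon^2\eta_i\eta_j}{1+\varepsilon^2\|\eta\|^2}. \tag{12}$$

In particular $P_{g_jg_j}\ge r/D$, and $P_{g_ig_j}\ge1/(2m)-\varepsilon^2M^2>0$.

We run the MBP from $Y=\mathbf 1$ with the least-index rule and, for now, without a cut test. We follow it up to the first iterate at which $Z$ is positive on $R\cup G$, and call this the *last iterate*. Until then every step is an *$R$-step* or a *$G$-step*, according to its index. By (12) each column used has a negative entry, so instruction 2 does not stop the run.

The vector with entries $1$ on $R\cup\{n\}$, $2+\varepsilon\eta_j$ at $g_j$ and $(r+2)/(\varepsilon\sqrt q)$ on $S$ solves (11) and is at least $\mathbf 1$. Lemma 2.3 gives $Z\ne0$ and

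$$t\le(1+O(1/n))T\le2T. \tag{13}$$

Hence the last iterate is reached.

Write $Z=Y-A^T\lambda$ with $\lambda=(AA^T)^{-1}AY$, and let $\Lambda=\mathbf 1^T\lambda$. Since $Y$ equals $1$ on $S\cup\{n\}$,

$$\Lambda=\kappa\Big(\sum_{k\in R}Y_k+\frac1m\sum_{g\in G}Y_g-\varepsilon\sqrt q\Big).$$

Thus $\Lambda$ rises by $\kappa\beta$ in an $R$-step and by $\beta/D$ in a $G$-step. Its initial value is $(r+1-\varepsilon\sqrt q)/(r+\varepsilon^2+1/m)$, which is at least $1$ by (10). Using also $Y_{g_j}=\lambda_j+Z_{g_j}$, we have throughout

$$1\le\Lambda\le\kappa s,\qquad Z_k=Y_k-\Lambda\ \ (k\in R),\qquad \sum_{g\in G}Y_g\le\Lambda+\sqrt m\,\|Z\|. \tag{14}$$

All entries of $Z$ on $S$ equal $1+\varepsilon\Lambda/\sqrt q$. Let $X=\|Z_S\|$, and let $\bar Z$ be the mean of $Z$ on $R$. Since $AZ=0$,

$$X=\sqrt q+\varepsilon\Lambda,\qquad r\bar Z+Z_{g_j}=\varepsilon(X+\eta_jZ_n)\quad(1\le j\le m). \tag{15}$$

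An iterate is a *checkpoint* if $Z$ is positive on $\{g_1\}\cup R$. The last iterate is a checkpoint. The steps that start from checkpoints are exactly the steps at $g_2,\dots,g_m$.

**Lemma 4.1.** *Every $G$-step ends with $Z_{g_1}>0$. A step at $g_1$ directly follows an $R$-step, and has $\zeta\le\beta_0/D$, where $\beta_0$ is the length of that $R$-step. A step at $g_j$ with $j\ge2$ has $\zeta\le\varepsilon\delta\|Z\|$.*

*Proof.* A step at $g_1$ ends with $Z_{g_1}=\theta'>0$. Every other step starts with $Z_{g_1}>0$. By (12), it raises this entry if it is a $G$-step, and lowers it by $\beta/D$ if it is an $R$-step. Initially

$$\lambda=\frac{r+1-\varepsilon\sqrt q}{D}\mathbf 1-\frac{\varepsilon}{1+\varepsilon^2\|\eta\|^2}\eta,$$

so $Z_{g_1}=1-\lambda_1>0$. This proves the first two assertions.

Before a step at $g_j$ with $j\ge2$, the least-index rule guarantees $Z_{g_{j-1}}>0$. By (15), $\zeta\le Z_{g_{j-1}}-Z_{g_j}=\varepsilon\delta Z_n$. ■

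The next lemma is the key to the proof. It shows that the entries of $Z$ on $R$ keep apart from each other, so they can all be positive only when their mean is large.

**Lemma 4.2.** *At every iterate $Z_k\le\theta$ for all $k\in R$. At every checkpoint*

$$\bar Z\ge\Big(\frac12-\frac1r\Big)\theta,\qquad t\ge\frac{T}{36M^2}. \tag{16}$$

*Proof.* Let $H=\Lambda+\theta$. We claim that $H$ never decreases, and that it rises by at least $\kappa\theta'$ in each $R$-step.

Suppose that the claim holds for all steps up to some iterate. We first derive the lemma at that iterate. By (8) and (14), a step at $k\in R$ ends with $Y_k=H$. An unused $k\in R$ has $Y_k=1\le\Lambda$. Hence $Y_k\le H$ for all $k\in R$, which means $Z_k\le\theta$.

At a checkpoint $Y_k>\Lambda\ge1$ on $R$, so every $k\in R$ has been used. The numbers $Y_k$ are then the values of $H$ after $r$ different $R$-steps. Since $\theta$ never increases, any two of them differ by at least $\kappa\theta$. The same holds for the positive numbers $Z_k$, and so

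$$\bar Z\ge\frac{r-1}2\kappa\theta\ge\Big(\frac12-\frac1r\Big)\theta\ge\frac\theta3.$$

Now (15) with $j=1$ gives $r\theta/3\le2M\varepsilon\|Z\|=2M\varepsilon\theta\sqrt t$. This is the second inequality in (16).

It remains to prove the claim for the next step. For an $R$-step at $k$ we have $\beta\ge\theta'+\zeta$ and $\zeta=\Lambda-Y_k\le\kappa s-1\le\kappa s-\theta'$. By (8),

$$s(H'-H)=\beta(\kappa s-\zeta)\ge(\theta'+\zeta)(\kappa s-\zeta)=\kappa s\theta'+\zeta(\kappa s-\zeta-\theta')\ge\kappa s\theta'.$$

For a $G$-step we have $H'-H=\beta(1/D-\zeta/s)$, so we need $\zeta\le s/D$. At $g_1$ this follows from Lemma 4.1 and $\beta_0\le s$. Any other $G$-step starts from a checkpoint, where Lemma 4.1, (7) and (16) give

$$\frac\zeta s\le\frac{\varepsilon\delta}{\sqrt t}\le\frac{6\varepsilon^2}{M^2r}\le\frac1{2mr}\le\frac1D.\qquad ■$$

A star will denote values at the first checkpoint. The part of the run from the first checkpoint to the last iterate is the *main stage*. By (7) and (13), it satisfies

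$$\theta\le\theta_*,\qquad s\le2T\theta_*,\qquad \|Z\|\le\sqrt{2T}\,\theta_*. \tag{17}$$

**Lemma 4.3.** *The $G$-steps of the main stage have total length at most $3T\theta_*/r$. Moreover, summing over all steps of the main stage,*

$$\sum\beta\zeta\le19\,\delta T\theta_*^2. \tag{18}$$

*Proof.* By (14) and (17), the total length of the $G$-steps is at most

$$\frac{2T\theta_*}{r}+\sqrt{2mT}\,\theta_*=\big(2+\varepsilon\sqrt{2m}\big)\frac{T\theta_*}{r}\le\frac{3T\theta_*}{r}.$$

Every $G$-step of the main stage has

$$\zeta\le2\delta r\theta_*. \tag{19}$$

For a step at $g_j$ with $j\ge2$, this follows from Lemma 4.1, (17) and $\varepsilon\sqrt T=r$. For a step at $g_1$, the preceding $R$-step also belongs to the main stage. By (8) and (17) its length is at most $2(1+\sqrt{2T})\theta_*\le4\sqrt T\theta_*$. Hence $\zeta\le4\theta_*/(m\varepsilon)\le2\delta r\theta_*$. So the $G$-steps contribute at most $6\delta T\theta_*^2$ to (18).

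Next we show that throughout the main stage

$$\bar Z\ge\tfrac12\theta-3\delta\theta_*. \tag{20}$$

By (12), an $R$-step raises $r\bar Z$ by $\beta(1-r\kappa)\ge\beta/D$. A step at $g\in G$ lowers it by $r\beta/D\le\beta P_{gg}=\theta'+\zeta$. Consequently $W=r\bar Z+Z_{g_1}$ decreases neither in $R$-steps nor in steps at $g_1$.

Consider a checkpoint other than the last iterate, with $\theta=\theta_c$. By (16) and (19), after the next step

$$r\bar Z\ge B:=\tfrac12r\theta_c-2\theta_*-2\delta r\theta_*.$$

Then also $W\ge B$, by Lemma 4.1. Up to the next checkpoint there are only $R$-steps and steps at $g_1$, so $W\ge B$ persists. The former raise $r\bar Z$, and the latter end with $r\bar Z=W-\theta'\ge B-\theta_*$. Since $\theta\le\theta_c$ and $\delta r\ge3$, this proves (20).

Finally let $E=\sum_{k\in R}(Z_k-\bar Z)^2$. A $G$-step shifts all entries on $R$ equally and leaves $E$ unchanged. In an $R$-step we have $\beta(1-1/r)\le\beta(1-\kappa)=\theta'+\zeta$. Together with (20) this yields

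$$E'-E=-2\beta(\zeta+\bar Z)+\beta^2(1-1/r)\le\beta(\theta'-2\bar Z-\zeta)\le\beta(6\delta\theta_*-\zeta).$$

Lemma 4.2 gives $E_*\le r\theta_*^2$, and the total length of the steps is at most $2T\theta_*$. So the $R$-steps contribute at most $r\theta_*^2+12\delta T\theta_*^2\le13\delta T\theta_*^2$ to (18). ■

**Lemma 4.4.** *The run contains at least $(1-O(1/M))T$ steps.*

*Proof.* We first show that the main stage begins early. Define $x$ by

$$x_R=\mathbf 1,\qquad x_S=0,\qquad x_n=\frac{r+1}{\varepsilon M},\qquad x_{g_j}=\frac{(r+1)\eta_j}{M}-r.$$

This vector solves (11), and $x_{g_1}=1$. Since $\varepsilon mM\to0$, we have $\mathbf 1^Tx=r-mr+x_n\ge2r\ge n$ and

$$\|x\|^2\le r+m(2r+1)^2+x_n^2\le2T/M^2.$$

Before the first checkpoint only indices in $\{g_1\}\cup R$ are used. Lemma 2.3 and (16) therefore give

$$\frac{T}{36M^2}\le t_*\le\frac{2T}{M^2}. \tag{21}$$

From now on, $s,t,\theta,Z$ and $X$ denote values at the last iterate. By (8), (18) and (21),

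$$\theta_*-\theta\le\frac{19\delta T\theta_*^2}{t_*\theta_*}=O(\theta_*/M). \tag{22}$$

At the last iterate $Z$ is positive on $R\cup G$. Equation (15) with $\eta_j=\pm M$ shows that $|Z_n|<X/M$. With $\eta_j=0$ it shows that $r\bar Z<\varepsilon X$. For every $j$ it then gives $Z_{g_j}<2\varepsilon X$. Hence

$$\|Z\|^2\le\big(1+M^{-2}+\varepsilon^2+4m\varepsilon^2\big)X^2=(1+O(M^{-2}))X^2. \tag{23}$$

By (16) we have $X>r\bar Z/\varepsilon\ge\theta\sqrt T/3$. On the other hand, (15) and (21) give $\sqrt q\le\|Z_*\|\le\theta_*\sqrt{2T}/M$. In view of (22), it follows that $\sqrt q=O(X/M)$. Now (14), (15) and (23) yield

$$\frac s{\sqrt T}\ge\varepsilon\Lambda=X-\sqrt q\ge(1-O(1/M))\|Z\|.$$

So $t\ge(1-O(1/M))T$, and by (22) also $s=\theta t\ge(1-O(1/M))T\theta_*$.

Subtract $s_*\le2T\theta_*/M^2$ and the total length of the $G$-steps in the main stage. We find that its $R$-steps have total length at least $(1-O(1/M))T\theta_*$. Each of them satisfies

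$$(1-\kappa)\beta\le\theta_*+\beta\zeta/\theta_*.$$

This is clear if $\beta\le\theta_*$, and otherwise it follows from $(1-\kappa)\beta=\theta'+\zeta$. If there are $N$ such steps, summation and (18) give

$$(1-O(1/M))T\theta_*\le N\theta_*+19\delta T\theta_*.$$

The lemma follows. ■

**Theorem 4.5.** *Fix $\sigma>1$, and run the MBP from the standard start with the least-index rule. For every sufficiently large $n$ there are feasible problems* (1), *with integer entries bounded by a polynomial in $n$, of the following two kinds.*

(i) *The matrix is cut-free, and with every cut test the MBP takes at least $(\frac4{27}\sigma^2-O(n^{-1/12}))n^3$ steps.*

(ii) *With the norm test the MBP takes at least $(\sigma^2-O(n^{-1/12}))n^3$ steps.*

*Consequently the worst-case number of steps is $(\frac4{27}\sigma^2+o(1))n^3$ for Roos's test and $(\sigma^2+o(1))n^3$ for the norm test. This remains true if the worst case is also taken over all starts and all admissible choices of $K$.*

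*Proof.* For (i), take

$$q=\big\lfloor\sqrt{n/3}\big\rfloor^2,\qquad \gamma=\frac{\lfloor n/\sigma\rfloor+1}{n},\qquad \varepsilon=\frac\gamma{\sqrt q}.$$

Then $1/\sigma<\gamma\le1/\sigma+1/n$, condition (10) holds, and

$$T=r^2q/\gamma^2=\big(\tfrac4{27}\sigma^2+O(n^{-1/2})\big)n^3.$$

The following vectors solve (11) and lie in $[0,1]^n$. In each of them $x_S=\mathbf 1$, and unspecified entries are zero:

- $x_k=\gamma$ for any one $k\in R$;
- $x_{g_j}=\gamma$ for all $j$;
- $x_n=1$ and $x_{g_j}=\gamma+\varepsilon\eta_j$ for all $j$.

So $A$ is cut-free, and no test interrupts the run of Lemma 4.4.

For (ii), take $q=1$ and $1/\varepsilon=\lfloor\sigma\sqrt n-\sqrt m\rfloor-1$. Again (10) holds, and $T=(\sigma^2-O(n^{-1/3}))n^3$. From $\|Z\|\ge X=1+\varepsilon\Lambda$ we get $\Lambda+1\le\|Z\|/\varepsilon$. Lemma 4.2 gives $Y_k\le\Lambda+1$ on $R$, (14) bounds $Y$ on $G$, and the other entries equal $1$. Hence

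$$\max(Y)\le(1/\varepsilon+\sqrt m)\|Z\|<\sigma\sqrt n\,\|Z\|$$

throughout the run, and the norm test never succeeds.

In both cases the entries of $A$ have a common denominator bounded by a polynomial in $n$. The last two assertions follow from Corollary 3.2. ■

For $\sigma=2$ the two constants are $\frac{16}{27}$ and $4$. For the sum test, Theorem 4.5(i) and Corollary 3.2 place the worst case between $(\frac{16}{27}-o(1))n^3$ and $(\frac{256}{243}+o(1))n^3$. Under the same rules, no cut test can therefore improve on the sum test by more than a factor $\frac{16}9+o(1)$.

## 5. The size of the set $K$

The previous construction depends on the rule for choosing $K$. We now give one in which a single negative entry travels around a cycle. The mechanism is Gauss–Seidel relaxation on a cycle, and it resembles the toppling rule of Zhang's sandpile model [10]. We take $\sigma=2$ and do not optimize constants. The symbols introduced in Section 4 are redefined.

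Let $C=30000$, let $M$ be a sufficiently large integer, and put

$$r=CM+1,\qquad q=\tfrac72(r-1)+44C-20.$$

The indices consist of $R=\{1,\dots,r\}$, blocks $B_1,\dots,B_r$ and a set $S$ of size $q$. The block $B_k$ has 16 elements for odd $k$ and one element for even $k$. Thus $n=\frac12(19r+15)+q=13r+O(1)$.

Let $b_k$ be the vector of norm $1$ that is constant and positive on $B_k$ and zero elsewhere. So $\mathbf 1^Tb_k$ is $4$ for odd $k$ and $1$ for even $k$. We write $\mathbf 1_R,\mathbf 1_S$ for indicator vectors, and read subscripts that denote positions on the cycle modulo $r$. The rows of $A$ are

$$e_k+e_{k+1}+b_k-b_{k+1}-\frac2{Mq}\mathbf 1_S,\qquad 1\le k\le r. \tag{24}$$

They are independent, because their parts outside $S$ are pairwise orthogonal. Multiplication by $4Mq$ makes them integer. Define

$$f_k=e_k-e_{k+1}+b_k+b_{k+1},\qquad h=\mathbf 1_R+M\mathbf 1_S,\qquad T=\|h\|^2=r+M^2q=\Theta(n^3).$$

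The vectors $f_1,\dots,f_r,h$ lie in $\mathcal N_A$ and are pairwise orthogonal, and $\|f_k\|^2=4$.

**Lemma 5.1.** *The matrix* (24) *is cut-free.*

*Proof.* For $k\in R$, the vector $h+\sum_{i=0}^{r-1}(r-1-i)f_{k+i}$ equals $r$ at $k$ and vanishes elsewhere on $R$. All its entries lie in $[0,2r-3]$, and $r/(2r-3)>\frac12$. For an index in $S$ use $h/M$.

The vector $\frac12\sum_kf_k=\sum_kb_k$ equals $1$ on the small blocks and $\frac14$ on the large ones. The equations involve only the sum over each block. So the entries on a large block may be replaced by one entry $1$, in any position, and fifteen entries $\frac15$. ■

The vectors that are constant on $S$ and on each block form a space of dimension $2r+1$. It is spanned by the rows of $A$ together with $f_1,\dots,f_r,h$. For $Y$ in this space we therefore have

$$Z=\sum_k\phi_kf_k+\psi h,\qquad \phi_k=\tfrac14f_k^TY,\qquad \psi=h^TY/T.$$

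In coordinates,

$$Z_k=\psi+\phi_k-\phi_{k-1}\ \ (k\in R),\qquad Z=(\phi_k+\phi_{k-1})b_k\ \text{ on }B_k,\qquad Z=M\psi\ \text{ on }S. \tag{25}$$

A step at $k\in R$ moves the amount $\beta/4$ from $\phi_{k-1}$ to $\phi_k$ and raises $\psi$ by $\beta/T$. Thus $P_{kk}=\frac12+\frac1T$ and $P_{k+1,k}=-\frac14+\frac1T<0$. In particular, instruction 2 never stops the run when $K=\{k\}$. As long as all steps are of this kind, Lemma 2.3 with $x=h$ gives $t\le T$.

We write $s_i,t_i,\theta_i,\psi_i$ for the values after $i$ steps from $Y=\mathbf 1$, and $\beta_i,\zeta_i$ for the length and violation of step $i$. Initially $\phi_k=\frac54$ for $k<r$, $\phi_r=2$, and $\psi_0=(r+Mq)/T\ge1/M$. As $M\to\infty$,

$$n\psi_0=13C+o(1),\qquad n\theta_0=\frac{25r+39}4+\frac{(r+Mq)^2}{T}=\frac{25r+39}4+q+2C+o(1).$$

Put $\Delta=\frac34-(\theta_0-\psi_0)$. With our choice of $q$ these formulas give $n\Delta=\frac74+o(1)$, so

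$$0\le\Delta\le1/r. \tag{26}$$

The ratio $\mu_i=\psi_i/\theta_i$ starts at $O(1/M)$ and increases in every step at an index of $R$.

**Lemma 5.2.** *Suppose that $K$ is always chosen among the non-positive entries of $z$. As long as $\mu_0,\dots,\mu_i\le\frac25$, the iterate after $i$ steps satisfies*

$$|Z_{i+1}+\theta_i-2\psi_i|\le0.03\,\psi_i, \tag{27}$$

*where $i+1$ is read as an index of $R$, and all its other entries are at least $0.99\,\psi_i$. Hence step $i+1$ is made at $i+1$, and $\theta_i/6\le\zeta_{i+1}\le\theta_i$.*

*Proof.* The last sentence follows from the preceding assertions, since $1-2.03\cdot\frac25>\frac16$. For $i=0$ we have $Z_1=\psi_0-\frac34$, and the assertions follow from (25), (26) and $\psi_0\ge1/M$.

Let $i\ge1$, and assume the assertions for all earlier iterates. Then step $j$ was made at $j$ for $1\le j\le i$. Define

$$\omega_0=\tfrac34,\qquad \omega_j=\theta_j-\psi_j,\qquad \gamma_0=0,\qquad \gamma_j=\omega_{j-1}-\omega_j\qquad(1\le j\le i).$$

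We first bound the numbers $\gamma_j$. The sequence $\Gamma_j=\theta_j^2/s_j=\theta_j/t_j$ is non-increasing, and $\Gamma_0\le1/r$. By (8) and the induction hypothesis, $\zeta_j\le\beta_j\le4\theta_{j-1}$. Using (8) again and $t_{j-1}\le T$, we obtain

$$\tfrac1{36}\Gamma_{j-1}\le\theta_{j-1}-\theta_j\le4\Gamma_{j-1},\qquad 0\le\psi_j-\psi_{j-1}\le4\Gamma_{j-1}. \tag{28}$$

Together with (26) and $\theta_0\le1$, this gives

$$\sum_{j=0}^{i-1}\Gamma_j\le36,\qquad 0\le\gamma_1\le\frac9r,\qquad 0\le\gamma_j\le8\Gamma_{j-1}\le\frac8r\quad(2\le j\le i). \tag{29}$$

Next we describe the iterate. For $0\le j<i$ let $c_j$ be the value of $\phi_j$ just after step $j+1$, and let $c_j=\frac54$ for $j<0$. This sequence is indexed by integers, not modulo $r$. By (8) and (25), after $j$ steps, where $0\le j\le i$, we have

$$\phi_j=c_{j-1}+\omega_j,\qquad \phi_l=c_l\quad(j-r<l<j). \tag{30}$$

Step $j+1$ preserves $\phi_j+\phi_{j+1}$. Hence

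$$2c_j=c_{j-1}+c_{j+1-r}+\gamma_{j+1}\qquad(-1\le j<i), \tag{31}$$

the case $j=-1$ being trivial. In particular all $c_j\ge\frac54$. The differences $a_j=c_j-c_{j-1}$ vanish for $j<0$ and satisfy

$$2a_j=a_{j-1}+a_{j+1-r}+\gamma_{j+1}-\gamma_j\qquad(0\le j<i). \tag{32}$$

Divide $0,\dots,i-1$ into consecutive groups of $r-1$ numbers, the last group possibly being shorter. Suppose that $|a_j|\le a$ before some group and that $|\gamma_{j+1}-\gamma_j|\le\xi$ within it. For $j$ in the group, the number $j+1-r$ precedes the group. So induction in (32) gives $|a_j|\le a+\xi$ throughout the group.

By (29) we may take $\xi=9/r$ for the first group. For any later group, since $\Gamma_j$ is non-increasing, we may take eight times the mean of $\Gamma_j$ over the preceding group. Adding these bounds, we find

$$|a_j|\le\frac9r+\frac{8\cdot36}{r-1}\le\frac{300}r\le\frac{\psi_0}{100}\qquad(j<i). \tag{33}$$

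We now read off the entries after step $i$ from (25) and (30). We have $Z_i=\theta_i\ge\psi_i$, and $Z_l=\psi_i+a_l\ge0.99\psi_i$ for $i+2-r\le l<i$. The entries on $S$ equal $M\psi_i$. Since $\omega_i>0$, all $\phi_k$ are at least $\frac54$, so the entries on the blocks are at least $\frac58>\psi_i$. Finally, by (31) with $j=i-1$,

$$Z_{i+1}=\psi_i+c_{i+1-r}-c_{i-1}-\omega_i=2\psi_i-\theta_i+a_{i-1}+a_{i+1-r}-\gamma_i.$$

Now (27) follows from (29) and (33). ■

**Theorem 5.3.** *Let $\sigma=2$. There is a constant $c>0$ such that, for infinitely many $n$, some cut-free integer matrix with $n$ columns and entries of size $O(n^2)$ has the following properties for every cut test.*

(i) *Start from $\mathbf 1/n$, and choose $K$ in any way among the non-positive entries of $z$. Then the MBP takes at least $cn^3$ steps, and before each of the first $cn^3$ steps $z$ has exactly one non-positive entry. The average size of $K$ over all steps of the call is $O(1)$.*

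(ii) *There is a starting vector from which the MBP takes at least $cn^3$ steps for every admissible choice of the sets $K$. In each of the first $cn^3$ steps the only admissible set is a singleton.*

*Proof.* Take the matrix (24), which is cut-free by Lemma 5.1. By Lemma 5.2 the run continues as long as $\mu_i\le0.4$. Since $t\le T$ and $t$ rises by at least $1$ per step, $\mu_i$ eventually exceeds $0.4$.

While $\mu_i\le0.4$, the bounds on $\zeta_{i+1}$ in Lemma 5.2 give (28) for step $i+1$. Since $t_i\ge n\ge60$,

$$\mu_{i+1}\le\frac{\mu_i+4/t_i}{1-4/t_i}\le\mu_i+\frac6{t_i}.$$

For large $n$, the first iterate with $\mu_i\ge0.35$ therefore has $\mu_i\le0.36$. Denote it, normalized, by $y^\circ$.

We also have $t_i=\|Z\|^2/\theta_i^2\ge T\mu_i^2$. So from $y^\circ$ onwards, until it exceeds $0.4$, $\mu_i$ rises by at most $49/T$ per step. It follows that at least $T/1225=\Omega(n^3)$ consecutive steps start with $0.35\le\mu_i\le0.4$. With Lemma 5.2 this proves the first part of (i).

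As $A$ is cut-free, Roos's test fails at every iterate, whichever test is actually used. By Lemmas 2.1 and 3.1, the sum of $|K|$ over all steps is at most $\frac{16}{27}n^3+n$. The average size of $K$ is thus $O(1)$.

For (ii), start from $y^\circ$. When $0.35\le\mu_i\le0.4$, inequality (27) gives

$$-Z_{i+1}\le\Big(\frac1{0.35}-1.97\Big)\psi_i<0.99\,\psi_i.$$

Every other entry is at least $0.99\psi_i$. Hence every non-empty set other than $\{i+1\}$ has a positive sum, and the steps counted above are forced. ■

On a cut-free matrix the first call of the MBP solves (1). The average in Theorem 5.3(i) is therefore also the average over the complete run of the Main Algorithm.

## 6. Conclusion

Under the least-index rule, or the worst admissible choice of $K$, the factor $5$ in [8] is asymptotically $\frac{27}4$, and no test for cuts $x_k\le\frac12$ can increase it. For rules that take $K$ among the non-positive entries, the average size of $K$ need not grow with $n$. Moreover, no admissible rule and no cut test can give a bound $o(n^3)$ that holds, as Theorem 4.3 of [8] does, for every starting vector.

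Three questions are left open. For the rules that take the most negative entry, or all non-positive entries, we have determined the order $n^3$ with Roos's test but not the constant. For the sum test a factor $\frac{16}9$ separates our bounds. Finally, for rules that add positive entries to $K$, our lower bound uses a special starting vector, and we have not decided whether such a rule can do better from $\mathbf 1/n$.
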